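\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Meta Clustering with Black-Box Regression:\\ Symmetry Is the Only Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta clustering groups learners by their regression functions without specifying a model. Its original guarantee requires every learner to estimate its own function without help. We determine when this requirement can be removed if the regression method is available only as a black box. The answer depends on the weights and inner products of the $K$ cluster functions, through their equitable partitions. Suppose no such partition merges two clusters, as is the case for almost all weights. Then logarithmically many observations per learner give exact clustering. If the functions are also affinely independent, three observations per learner and $O(K^3)$ regression fits recover all of them, with polynomial overhead and for any function class. Two observations do not suffice. Conversely, every configuration with an equitable partition that merges two clusters occurs, up to scale and an arbitrarily small error, in a class of sample complexity $O(M)$ for which learners with $n$ observations need $\exp\{\Omega(M/n)\}$ fits. This holds for any number of learners, even if the black box minimizes every convex loss exactly.
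\end{abstract}

\noindent{\it Keywords:} Collaborative learning; Equitable partition; Meta clustering; Oracle complexity; Regression.

\section{Introduction}

A learner with a small dataset can benefit from other learners whose data follow the same regression function, provided that it can find them. \citet{ye} called this problem meta clustering. In their Select-Exchange-Cluster (SEC) method, each learner fits a model of its choice, the models are evaluated on the other datasets, and the resulting losses are clustered. SEC never looks inside a fitting procedure, so it applies to forests, networks and penalized regressions alike. Its guarantee, however, assumes that every local fit is consistent. This excludes the learners who need collaborators most.

This paper asks: can a model-free procedure cluster learners when none of them can learn alone? Suppose a regression method needs about $M$ observations and each learner has $n\ll M$. To apply the method we must pool learners from one cluster, and to recognize such learners we seem to need a fitted model. Trying groups of $M/n$ learners until one is pure takes exponential time.

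We show that this search can be avoided precisely when the clusters lack a certain symmetry. A fit to all the learners estimates the average of the cluster functions. That average usually predicts some clusters slightly better than others. The difference can be used to reweight the learners and fit again. The process stalls only at a partition in which every cell average has the same inner product with all members of any one cell. We prove that no efficient black-box procedure can, in general, get past such a partition.

We make three contributions. First, we propose a Reweight-Refine-Cluster (RRC) method that reaches such a partition using three observations per learner, when the cluster functions are affinely independent (Theorem~\ref{thm:main}). Its overhead is polynomial in all parameters, including the number of clusters. The partition is the true clustering for almost all cluster weights, and also whenever local models have a small advantage over chance (Proposition~\ref{prop:break}). Second, we remove the independence condition at the price of a larger local sample, still only logarithmic in the number of learners (Theorem~\ref{thm:general}). Third, we prove an exponential lower bound for every symmetric configuration (Theorem~\ref{thm:lower}). Together these results characterize the configurations that admit efficient model-free meta clustering.

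\subsection{Related work}

\textit{Clustered collaborative learning.} Guarantees for small local samples usually rely on the structure of the training problem. \citet{ghosh} assume strong convexity and a good initialization. \citet{werner} allow smooth nonconvex losses, but require gradients from different clusters to be separated relative to their noise. For general classes, \citet{deng} obtain sample-efficient collaboration by minimizing risk over an enlarged class, and show that this minimization is NP-hard. We use only an ordinary regression method, with no access to gradients or parameters.

\textit{Mixtures with grouped observations.} \citet{kong}, \citet{jain} and \citet{diak} give efficient algorithms for linear regression from heterogeneous batches. Three conditionally independent observations are known to identify linearly independent mixture components \citep{allman,vander}. The components can be computed by whitening and diagonalizing moments, in finite dimensions \citep{anand} or in a given kernel space \citep{song}. The diagonalization in our Step~3 is taken from that work. Those algorithms start with features that distinguish the components. Our task is to construct such features from a black box that fits one function of one observation at a time.

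\textit{Symmetry and computation.} Equitable partitions are standard in graph theory \citep{godsil}. Our use of one pooled fit under random weights resembles the use of degrees to label a random graph \citep{babai}. For a mixture of two sparse linear regressions, a symmetric regime is known to be a source of computational hardness \citep{brennan,arpino}. Exponential lower bounds for optimization oracles appear in online learning \citep{hazan}. Our construction uses the intersection of a cube and a Euclidean ball, whose relation to the tails of Rademacher sums is due to \citet{ms}. To our knowledge, neither the black-box guarantee with three observations nor the characterization was known.

\medskip
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:method} gives the method and its guarantees. Section~\ref{sec:limits} gives the lower bound. Section~\ref{sec:attack} applies the results to an attack studied by \citet{ye}. All proofs are in the Appendix.

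\section{Problem}\label{sec:problem}

There are $L$ independent learners and $K\ge2$ clusters. Learner $i$ has a hidden label $c_i\in[K]=\{1,\ldots,K\}$, with $\Pb(c_i=k)=w_k\ge\alpha>0$. Given $c_i=k$, it holds $n$ independent copies $Z_1,\ldots,Z_n$ of $Z=(X,Y)$, where
\[
X\sim P_X,\qquad \E(Y\mid X)=f_k(X),\qquad \E(Y^2\mid X)\le1 .
\]
In particular $|f_k|\le1$. The covariate law $P_X$ is common to all clusters and is otherwise arbitrary and unknown. The noise may depend on the covariate and the cluster. Bounded functions with Gaussian noise are covered after rescaling. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$, and also for the Euclidean ones. Let $\Delta=\min_{k\ne l}\|f_k-f_l\|>0$. The letter $C$ denotes absolute constants.

We are given a \emph{base method}, about which we assume only the following.

\begin{assumption}\label{as:method}
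Let $g=\sum_kt_kf_k$ with $\sum_k|t_k|\le1$. Given $m(\varepsilon,\delta)$ independent copies of any pair $(X,Y)$ with $X\sim P_X$, $\E(Y\mid X)=g(X)$ and $\E(Y^2\mid X)\le1$, the base method returns $\hat g$ with $\|\hat g-g\|\le\varepsilon$ with probability at least $1-\delta$.
\end{assumption}

We take $m$ to be nonincreasing in both arguments. The assumption holds if the $f_k$ lie in a convex symmetric class, such as a smoothness ball, on which the method is uniformly consistent. If the $f_k$ are $s$-sparse linear functions, the method only has to learn $Ks$-sparse ones. The next condition is needed only for the results on RRC.

\begin{assumption}[Affine independence]\label{as:indep}
For some $\sigma\in(0,1]$, we have $\|\sum_kt_kf_k\|\ge\sigma\|t\|$ whenever $\sum_kt_k=0$.
\end{assumption}

For nonempty $S\subseteq[K]$, put $w_S=\sum_{k\in S}w_k$ and $f_S=w_S^{-1}\sum_{k\in S}w_kf_k$.

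\begin{defn}
A partition $\Pi$ of $[K]$ is \emph{$\gamma$-equitable} if
\[
|\ip{f_S}{f_k-f_l}|\le\gamma
\]
for every cell $S\in\Pi$ and all $k,l$ that lie in a common cell of $\Pi$. It is \emph{discrete} if all its cells are singletons. The \emph{asymmetry} $\gamma_*$ is the least $\gamma$ for which some non-discrete partition is $\gamma$-equitable.
\end{defn}

We call the weights together with the Gram matrix $(\ip{f_k}{f_l})$ the \emph{configuration}. It determines $\gamma_*$, and we call it \emph{symmetric} if $\gamma_*=0$. For example, orthogonal functions with equal norms and equal weights form a symmetric configuration. Our goals are to estimate the $f_k$ and to recover the labels, up to a permutation.

\section{Method}\label{sec:method}

A \emph{score} is a function $\phi(x,y)=a+yh(x)$. Its \emph{size} $|\phi|$ is a known positive upper bound on $|a|+\sup|h|$, which we track under linear combinations. Its \emph{profile} $\bar\phi\in\R^K$ lists its means in the clusters:
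\[
\bar\phi_k=a+\ip{h}{f_k}.
\]
Profiles are not observed. However, three observations of one random learner satisfy
\begin{equation}\label{eq:moment}
\E\{\phi(Z_1)\phi'(Z_2)\phi''(Z_3)\}=\sum_kw_k\bar\phi_k\bar\phi'_k\bar\phi''_k .
\end{equation}
Taking $\phi''=1$ lets us estimate the weighted Gram matrix $\Gamma$ of the profiles of any scores $\phi_1,\ldots,\phi_d$. To \emph{whiten} these scores is to replace them by $\psi_i=\sum_j(\hat\Gamma^{-1/2})_{ij}\phi_j$, where $\hat\Gamma$ is a symmetric estimate of $\Gamma$.

RRC has a tuning parameter $\eta$. Each moment of the form \eqref{eq:moment} is estimated within $\eta^3$ by a median of means. Each regression, and each batch of moment estimates, uses a new group of learners. RRC also accepts a finite set $\G$ of \emph{seeds}. These are functions with values in $[-1,1]$, obtained independently of its data. The set $\G$ may be empty.

\medskip
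\noindent\textbf{Step 1 [Reweight]}: We define an operation $\Fit(\phi,\phi')$ on two scores. Each learner in a new group uses its second and third observations to reweight its first, forming
\begin{equation}\label{eq:pseudo}
\left(X_1,\ \frac{Y_1\,\phi(Z_2)\,\phi'(Z_3)}{|\phi|\,|\phi'|}\right).
\end{equation}
Run the base method on these pairs with accuracy $\eta^3/(|\phi||\phi'|)$, and multiply the result by $|\phi||\phi'|$ to obtain $h$. Let $a$ be the estimate of $\E\{\phi(Z_1)\phi'(Z_2)\}$. Clip $a$ and $h$ to $[-2,2]$ and return the score $a+yh(x)$, of size $4$.

\medskip
\noindent\textbf{Step 2 [Refine]}: Start with $d=1$ and $\phi_1=1$, and repeat the following round.
\begin{enumerate}
\item[(a)] Whiten $\phi_1,\ldots,\phi_d$ to obtain $\psi_1,\ldots,\psi_d$.
\item[(b)] Form the \emph{candidates}: the constant $1$, the scores $yg(x)$ for $g\in\G$, and the scores $\Fit(\psi_i,1)$ and $\Fit(\psi_i,\psi_j)$ for $1\le i\le j\le d$.
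\item[(c)] For each candidate $\chi$, estimate the Gram matrix of the profiles of $\phi_1,\ldots,\phi_d,\chi$. If every estimated matrix has an eigenvalue below $2\eta^2$, go to Step 3.
\item[(d)] Otherwise take a candidate $\chi$ whose matrix has no such eigenvalue. Whiten $\phi_1,\ldots,\phi_d,\chi$ to obtain $\psi'_1,\ldots,\psi'_{d+1}$. Set $\phi_i=\Fit(\psi'_i,1)$ for all $i\le d+1$, and increase $d$ by one.
\end{enumerate}

\noindent\textbf{Step 3 [Cluster]}: Estimate the third moments \eqref{eq:moment} of $\psi_1,\ldots,\psi_d$ by a symmetric array $\hat t_{ijl}$. Draw $b\sim\mathcal N(0,I_d)$ and form $\hat{\mathtt B}_{ij}=\sum_lb_l\hat t_{ijl}$. For each member $\hat o$ of an orthonormal eigenbasis of $\hat{\mathtt B}$, compute $a+yh(x)=\Fit(\sum_i\hat o_i\psi_i,1)$ and output the function $h/a$, clipped to $[-1,1]$.

If $n>3$, each learner then compares every two outputs $g,g'$ by a median of means of $(Y-g'(X))^2-(Y-g(X))^2$ over its remaining observations. It joins the output that wins all its comparisons, if there is one.

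\begin{rem}[Refitting]
Step 2(d) refits all the scores, including the old ones. Repeated orthogonalization alone could multiply their sizes by $1/\eta$ in every round, and the cost would be exponential in $K$. Refitting restores the same bounds on size and conditioning after each round.
\end{rem}

\begin{rem}[Data access]
The pairs \eqref{eq:pseudo} are independent and identically distributed across learners. The base method can therefore be a federated algorithm designed for homogeneous data. Outside that method, RRC uses only averages over groups of learners and local comparisons. It needs no initial models, and it does not need to know $K$.
\end{rem}

We say that a partition \emph{respects the seeds} at level $\gamma$ if $|\ip{g}{f_k-f_l}|\le\gamma$ for all $g\in\G$ and all $k,l$ in a common cell.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:method} and~\ref{as:indep} hold and $n\ge3$. Let $\gamma,\varepsilon,\delta\in(0,1)$ and $\Lambda=100/(\alpha\sigma\gamma\varepsilon\delta)$. There are absolute constants $C_1,C$ such that, if $\eta=\Lambda^{-C_1}$ and
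\[
L\ \ge\ \Lambda^{C}\bigl\{m(\Lambda^{-C},\Lambda^{-C})+\log(2+|\G|)\bigr\},
\]
then the following statements hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] RRC calls the base method at most $5K^3$ times. Its other work, counted in arithmetic operations and function evaluations, is polynomial in $L$, $n$ and $|\G|$.
\item[(ii)] There is a $\gamma$-equitable partition $\Pi$, respecting the seeds at level $\gamma$, such that the outputs can be indexed as $(\hat f_S)_{S\in\Pi}$ with $\|\hat f_S-f_S\|\le\varepsilon$. In particular, if $\gamma<\gamma_*$, then RRC finds $K$ and estimates every $f_k$ within $\varepsilon$.
\item[(iii)] If $\Pi$ is discrete, $\varepsilon\le\Delta/8$ and $n\ge C\Delta^{-2}\log(L/\delta)$, then all $L$ learners are clustered correctly.
\end{enumerate}
\end{thm}

The complexity of the function class enters only through $m$, and the required number of learners is linear in $m$. On the event in (iii), any subsequent analysis has the same result as if the clusters had been given. The next result gives two mild conditions that force $\Pi$ to be discrete.

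\begin{prop}\label{prop:break}
(a) Fix the functions $f_k$. Let $w=(1-\rho)w^0+\rho w'$, where $w^0$ is any probability vector, $\rho\in(0,1]$, and $w'$ is uniform on the simplex. Then $\Pb(\gamma_*\le t)\le K^3t/(\rho\Delta^2)$ for all $t\ge0$.

(b) Let $\hat g_k$ be the $[-1,1]$-valued model that an arbitrary local procedure fits to the data of one learner from cluster $k$. Suppose
\[
\E\ip{\hat g_k-\hat g_l}{f_k-f_l}\ge4\gamma\qquad\text{for all }k\ne l .
\]
Let $\G$ consist of the local models of $\lceil4(\alpha\gamma)^{-1}\log(K/\delta)\rceil$ additional learners. With probability at least $1-\delta$, only the discrete partition respects these seeds at level $\gamma$.
\end{prop}

For consistent local fits, the expectation in (b) tends to $\|f_k-f_l\|^2$. Here any positive value is enough, and the overhead is polynomial in its inverse.

\begin{rem}[Two observations do not suffice]
For $Y\in\{-1,1\}$ and constant functions $f_k$, the law of two observations depends only on the mean and variance of $f_{c_i}$. The values $(0,1/2)$ with weights $(1/2,1/2)$, and the values $(1/8,3/4)$ with weights $(4/5,1/5)$, both have mean $1/4$ and variance $1/16$. Both satisfy Assumption~\ref{as:indep} and have $\gamma_*>0$.
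\end{rem}

With more local data, a simpler procedure needs no independence condition. It fits one model to each current group of learners and splits a group whenever its members disagree about one of these models. Appendix~\ref{app:general} gives the details.

\begin{thm}\label{thm:general}
Suppose Assumption~\ref{as:method} holds and $0<\gamma\le\gamma_*$. If
\[
L\ge C\alpha^{-1}\bigl\{m(\gamma/8,\,2^{-K}\delta/3)+\log(K/\delta)\bigr\},\qquad
n\ge CK^2\gamma^{-2}\{K+\log(L/\delta)\},
\]
then a procedure given $K$, $\gamma$ and $\delta$ clusters all learners correctly with probability at least $1-\delta$. It uses at most $2K-1$ calls to the base method and polynomial additional work.
\end{thm}

\section{Limits of Black-Box Clustering}\label{sec:limits}

We now show that symmetry obstructs every procedure, even with a much stronger black box. A \emph{convex-loss oracle} for a compact convex class $\F$ of functions on $[D]$ receives any convex function on $\R^D$ and returns an exact minimizer over $\F$. Weighted least squares on any real or artificial dataset is one such call. A \emph{black-box procedure} sees all the raw data and has unlimited computing power, but accesses $\F$ only through the oracle.

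We describe a configuration by its weights and by vectors $\theta_1,\ldots,\theta_K\in\R^K$ of norm at most one that have its Gram matrix.

\begin{thm}\label{thm:lower}
Fix a configuration that has a $\gamma$-equitable partition, $\gamma\ge0$, with $k\ne l$ in a common cell. Fix positive integers $M,n,L,T$ and put
\[
\beta=2KT\exp\Bigl(-\frac{M}{8n}\Bigr)+\frac{4n^2L\sqrt{K\gamma}}{M}.
\]
For each $D$ there is a random instance with these weights, uniform covariates on $[D]$ and responses in $\{-1,1\}$, together with a convex symmetric class $\F\ni f_1,\ldots,f_K$ and a convex-loss oracle for $\F$, such that the following hold as $D\to\infty$.
\begin{enumerate}
\item[(i)] The Gram matrix of $f_1,\ldots,f_K$ converges in probability to $1/K$ times the given one. Least squares over $\F$ satisfies Assumption~\ref{as:method} with $m(\varepsilon,\delta)=\lceil C(M+K)\varepsilon^{-4}\delta^{-2}\rceil$.
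\item[(ii)] Let a black-box procedure make at most $T$ calls and output a fixed number of functions. With probability at least $1-\beta-o(1)$, one of $f_k,f_l$ has squared distance at least $(\|\theta_k-\theta_l\|^2-\gamma)/(4K)-o(1)$ from every output.
\item[(iii)] Let such a procedure declare whether $c_1=c_2$. Its probabilities of declaring equality given $(c_1,c_2)=(k,k)$ and given $(c_1,c_2)=(k,l)$ differ by at most $n\sqrt\gamma+2\beta/\alpha^2+o(1)$.
\end{enumerate}
\end{thm}

To see the resulting dichotomy, fix a configuration and a failure probability, and consider methods that need $O(M)$ observations at each fixed accuracy.
\begin{itemize}
\item If $\gamma_*>0$, then $O(M)$ learners with $O(\log M)$ observations each can be clustered exactly with $O(1)$ calls, for every class and every such method. Under affine independence, three observations each suffice to estimate the functions.
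\item If $\gamma_*=0$, then $\beta$ does not depend on $L$. For some classes, $\exp\{\Omega(M/n)\}$ calls are necessary, however many learners take part. A polynomial number of calls then requires $n=\Omega(M/\log M)$.
\end{itemize}
The second term of $\beta$ shows that a polynomial dependence on $1/\gamma_*$ is also unavoidable near symmetry.

\begin{rem}[The exponent $M/n$ is sharp]
Suppose Assumption~\ref{as:indep} holds, and let $r=\lceil m(\Delta/8,\delta/(2K))/n\rceil$. Set aside $N=\lceil\{2r+8\log(2K/\delta)\}/\alpha\rceil$ learners, and use the clipped fits to all groups of $r$ of them as seeds. By the Chernoff bound, each cluster has at least $r$ of these learners, except with probability $\delta/2$. Consider the first $r$ from each cluster. With probability at least $1-\delta$, they give seeds $g_k$ within $\Delta/8$ of every $f_k$. Then $\ip{g_k-g_l}{f_k-f_l}\ge3\Delta^2/4$, so Theorem~\ref{thm:main} with $\gamma=\Delta^2/8$ gives the discrete partition. For a fixed configuration, this uses at most $2^N+5K^3=\exp\{O(1+M/n)\}$ calls and $O(M)$ learners.
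\end{rem}

\section{Application to Sign-Flip Attacks}\label{sec:attack}

In an experiment of \citet[Section 6.2]{ye}, an attacker reverses the signs of the responses held by some learners. Let $f\ne0$ be the regression function and let $p\in(0,1)$ be the attacked proportion. The cluster functions are $f$ and $-f$. Assumption~\ref{as:indep} holds with $\sigma=\|f\|$, and
\[
\gamma_*=2\,|1-2p|\,\|f\|^2 .
\]
For $p\ne1/2$, RRC therefore recovers the pair $\pm f$ from three observations per learner, with overhead polynomial in $1/\{p(1-p)|1-2p|\,\|f\|\}$ at fixed accuracy. This includes the case in which most learners are attacked. A learner that knows its own data to be intact selects the correct sign with $O(\|f\|^{-2}\log(1/\delta))$ observations, by the comparison in Step 3.

At $p=1/2$, Theorem~\ref{thm:lower} applies with $\gamma=0$. Attacking half of the learners can thus defeat every efficient black-box defense, although attacking ninety percent of them cannot.

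\section{Conclusion}

Model-free meta clustering does not require learners who can learn alone. The asymmetry of the cluster configuration decides whether a regression black box can be used efficiently, and almost all configurations are asymmetric.

The results have limits. We assume a common covariate law, and we have not optimized the polynomial overhead or tested RRC numerically. The lower bound concerns black-box access, so a specific class may still be tractable under symmetry by methods that use its structure. We do not know how far the dependence of $n$ on $K$ and $\gamma$ in Theorem~\ref{thm:general} can be reduced at polynomial cost.

\appendix
\section{Technical proofs}

\subsection{Notation}

For $u,v\in\R^K$, let $\ip uv_w=\sum_kw_ku_kv_k$, with norm $\|\cdot\|_w$, and let $uv$ be the coordinatewise product. Then
\[
\|u\|_w\le\max_k|u_k|\le\alpha^{-1/2}\|u\|_w,\qquad K\le1/\alpha .
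\]
In Appendix~\ref{app:main}, projections, adjoints and operator norms on $\R^K$ refer to this inner product. Write $\one_S$ for the indicator of $S$, and $\mathtt P_\Pi$ for the projection onto the vectors that are constant on the cells of $\Pi$. Define
\[
Uu=\sum_kw_ku_kf_k,\qquad(\mathtt Hu)_k=\ip u\one_w+\ip{Uu}{f_k},\qquad\kappa=\alpha\sigma^2/3 .
\]
We write $x\lesssim y$ if $x\le\Lambda^{C}y$ for an absolute constant $C$ that does not depend on $C_1$. Thus a quantity that is $\lesssim\eta$ is smaller than any prescribed power of $1/\Lambda$ once $C_1$ is large.

We use two standard facts. A median of means of $C(1+v/\nu^2)\log(2/\delta)$ independent copies of a variable with variance at most $v$ estimates its mean within $\nu$ with probability at least $1-\delta$ \citep{lugosi}. If the eigenvalues of a symmetric matrix are at least $s$ apart, a symmetric perturbation of norm $e$ moves each unit eigenvector by at most $3e/s$, up to sign \citep{yu}.

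\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Until the summary, we assume that every regression and every moment estimate attains its stated accuracy.

\subsubsection{Step 1}

The first lemma shows that $\Fit$ multiplies two profiles and then applies the invertible operator $\mathtt H$.

\begin{lemma}\label{lem:fit}
The operator $\mathtt H$ is self-adjoint, with eigenvalues in $[\kappa,2]$. The pairs \eqref{eq:pseudo} meet the conditions of Assumption~\ref{as:method}. If $\|\bar\phi\|_w,\|\bar\phi'\|_w\le\sqrt2$, then $\chi=a+yh(x)=\Fit(\phi,\phi')$ satisfies
\[
|a-\ip{\bar\phi}{\bar\phi'}_w|\le\eta^3,\qquad
\|h-U(\bar\phi\bar\phi')\|\le\eta^3,\qquad
\|\bar\chi-\mathtt H(\bar\phi\bar\phi')\|_w\le2\eta^3 .
\]
\end{lemma}

\begin{proof}
We have $\ip v{\mathtt Hu}_w=\ip v\one_w\ip u\one_w+\ip{Uv}{Uu}$ and $\|Uu\|\le\|u\|_w$. This gives self-adjointness and the upper bound. Put $s=\ip u\one_w$ and $t_k=w_k(u_k-s)$. Then $\sum_kt_k=0$, so $\sigma\|t\|\le\|Uu\|+|s|$. Hence
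\[
\|u\|_w^2=s^2+\sum_k\frac{t_k^2}{w_k}\le s^2+\frac{(\|Uu\|+|s|)^2}{\alpha\sigma^2}\le\frac{s^2+\|Uu\|^2}{\kappa},
\]
which is the lower bound.

The covariate $X_1$ is independent of the label, and the three observations are independent given the label. The regression function of \eqref{eq:pseudo} is therefore $U(\bar\phi\bar\phi')/(|\phi||\phi'|)$. In each cluster $\E\phi(Z)^2\le|\phi|^2$, and likewise for $\phi'$. So the coefficients of this function have absolute sum at most one, and the response has conditional second moment at most one.

Both $|\ip{\bar\phi}{\bar\phi'}_w|$ and $|U(\bar\phi\bar\phi')(x)|$ are at most $\|\bar\phi\|_w\|\bar\phi'\|_w\le2$. Clipping thus does not increase either error. The first two inequalities follow, and they imply the third in each coordinate.
\end{proof}

\subsubsection{Step 2}

We first show that the final profiles span a space that is almost closed under multiplication.

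\begin{lemma}\label{lem:closed}
Step 2 stops after at most $K$ rounds, and all its scores have size $\lesssim1/\eta$. Let $\A$ be the span of the final $\bar\phi_1,\ldots,\bar\phi_d$, and let $\mathtt P$ be the projection onto $\A$. The final $\bar\psi_i$ form a basis of $\A$ whose Gram matrix is within $\lesssim\eta$ of the identity. Moreover, for unit vectors $u,v\in\A$ and $g\in\G$, each of
\[
\|(I-\mathtt P)\one\|_w,\qquad
\|(I-\mathtt P)(\ip g{f_k})_k\|_w,\qquad
\|\mathtt{PH}-\mathtt{HP}\|,\qquad
\|(I-\mathtt P)(uv)\|_w
\]
is $\lesssim\eta$.
\end{lemma}

\begin{proof}
Suppose we whiten at most $K+1$ scores of size at most $4$ whose true Gram matrix satisfies $\Gamma\succeq\eta^2I$. Since $\|\hat\Gamma-\Gamma\|\le(K+1)\eta^3\le\eta^2/2$, we have $\hat\Gamma\succeq\eta^2I/2$. The whitened scores thus have size $\lesssim1/\eta$, and their Gram matrix satisfies
\begin{equation}\label{eq:white}
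\|\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}-I\|\le2(K+1)\eta\le0.1 .
\end{equation}

We claim that at the start of every round, $|\phi_i|\le4$ and
\begin{equation}\label{eq:inv}
\Bigl\|\sum_{i\le d}t_i\bar\phi_i\Bigr\|_w\ge\frac\kappa2\|t\|\qquad(t\in\R^d).
\end{equation}
This holds initially. If Step 2(d) is executed, the true Gram matrix of the $d+1$ scores is at least $\eta^2I$. Thus $d+1\le K$, and \eqref{eq:white} applies. By Lemma~\ref{lem:fit}, the new scores satisfy
\[
\Bigl\|\sum_it_i\bar\phi_i\Bigr\|_w\ge\Bigl\|\mathtt H\sum_it_i\bar\psi'_i\Bigr\|_w-2\eta^3\sqrt K\|t\|\ge(0.9\kappa-2\eta^3\sqrt K)\|t\|\ge\frac\kappa2\|t\|.
\]
This proves the claim and the bound on the number of rounds. Since $\eta\le\kappa/2$, inequality \eqref{eq:white} also applies in Step 2(a).

Consider a candidate $\chi$ in the last round. The true Gram matrix has an eigenvalue below $3\eta^2$. So some unit vector $(t,s)\in\R^{d+1}$ has $\|\sum_it_i\bar\phi_i+s\bar\chi\|_w\le2\eta$. If $|s|<\kappa/32$, then \eqref{eq:inv} and $\|\bar\chi\|_w\le4$ bound this norm below by $\kappa/4-\kappa/8>2\eta$. Hence $|s|\ge\kappa/32$, and
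\[
\|(I-\mathtt P)\bar\chi\|_w\le64\eta/\kappa .
\]
This gives the first two bounds. Expanding $u$ and $v$ in the basis $\bar\psi_i$ and using Lemma~\ref{lem:fit} also gives
\[
\|(I-\mathtt P)\mathtt{HP}\|\lesssim\eta,\qquad\|(I-\mathtt P)\mathtt H(uv)\|_w\lesssim\eta .
\]
The operator $\mathtt{HP}-\mathtt{PH}$ equals $(I-\mathtt P)\mathtt{HP}$ minus its adjoint, which gives the third bound. Finally, since $\|uv\|_w\le\alpha^{-1/2}$,
\begin{align*}
\kappa\|(I-\mathtt P)(uv)\|_w&\le\|\mathtt H(I-\mathtt P)(uv)\|_w\\
&\le\|(I-\mathtt P)\mathtt H(uv)\|_w+\|\mathtt{PH}-\mathtt{HP}\|\,\|uv\|_w\lesssim\eta .\qedhere
\end{align*}
\end{proof}

A subspace of $\R^K$ that contains $\one$ and is closed under multiplication consists of the vectors that are constant on the cells of a partition. We need a stable version of this fact with only polynomial loss.

\begin{lemma}\label{lem:algebra}
Let $\mathtt P$ be the projection onto a subspace $\A\subseteq\R^K$, and let $\xi\le\alpha/128$. Suppose $\|(I-\mathtt P)\one\|_w\le\xi$ and $\|(I-\mathtt P)(uv)\|_w\le\xi\|u\|_w\|v\|_w$ for all $u,v\in\A$. Then $\|\mathtt P-\mathtt P_\Pi\|\le48\xi/\alpha^2$ for some partition $\Pi$.
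\end{lemma}

\begin{proof}
Let $e_k=\one_{\{k\}}/w_k$ and $r_k=\mathtt Pe_k$. Then $\|e_k\|_w\le\alpha^{-1/2}$, and $\ip{r_k}u_w=u_k$ for $u\in\A$. In particular,
\[
\|r_k\|_w\ge\ip{r_k}{\mathtt P\one}_w=(\mathtt P\one)_k\ge1-\xi\alpha^{-1/2}\ge1/2 .
\]
For $u\in\A$, let $\mathtt D_u$ be multiplication by $u$. It is self-adjoint and $\|(I-\mathtt P)\mathtt D_u\mathtt P\|\le\xi\|u\|_w$, so $\|\mathtt D_u\mathtt P-\mathtt{PD}_u\|\le2\xi\|u\|_w$. Also
\[
\ip{e_k}{(\mathtt D_u\mathtt P-\mathtt{PD}_u)e_l}_w=(u_k-u_l)\ip{r_k}{r_l}_w .
\]
Take $u=r_k-r_l$, for which $u_k-u_l=\|u\|_w^2$. We obtain
\begin{equation}\label{eq:either}
\|r_k-r_l\|_w\,|\ip{r_k}{r_l}_w|\le2\xi/\alpha .
\end{equation}

Put $\zeta=16\xi/\alpha\le1/8$, and write $k\sim l$ if $\|r_k-r_l\|_w\le1/4$. If $k\sim l$, then $\ip{r_k}{r_l}_w\ge\|r_k\|_w(\|r_k\|_w-1/4)\ge1/8$, and \eqref{eq:either} improves the distance to $\|r_k-r_l\|_w\le\zeta$. Thus $\sim$ is transitive. Let $\Pi$ be its set of classes. If $k\not\sim l$, then \eqref{eq:either} gives $|\ip{r_k}{r_l}_w|\le\zeta/2$.

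A unit vector in $\A$ varies by at most $\zeta$ on each cell, so $\|(I-\mathtt P_\Pi)\mathtt P\|\le\zeta$. For $k\in S\in\Pi$, the vector $r_k/\|r_k\|_w^2\in\A$ has $l$-th coordinate $\ip{r_k}{r_l}_w/\|r_k\|_w^2$. This is within $2\zeta$ of $1$ for $l\in S$, and within $2\zeta$ of $0$ otherwise. Hence $\|(I-\mathtt P)\one_S\|_w\le2\zeta$. The vectors $\one_S/\sqrt{w_S}$ are an orthonormal basis of the range of $\mathtt P_\Pi$, so
\[
\|(I-\mathtt P)\mathtt P_\Pi\|\le2\zeta\Bigl(\sum_{S\in\Pi}1/w_S\Bigr)^{1/2}\le2\zeta/\alpha .
\]
The identity $\mathtt P-\mathtt P_\Pi=(I-\mathtt P_\Pi)\mathtt P-\mathtt P_\Pi(I-\mathtt P)$ gives the bound $3\zeta/\alpha$.
\end{proof}

Lemmas~\ref{lem:closed} and~\ref{lem:algebra} give a partition with $\|\mathtt P-\mathtt P_\Pi\|\lesssim\eta$. This norm is less than one, so $|\Pi|=d$. They also give $\|(I-\mathtt P_\Pi)\mathtt H\one_S\|_w\lesssim\eta$ for each cell $S$. Since
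\[
(\mathtt H\one_S)_k=w_S(1+\ip{f_S}{f_k}),
\]
we have $|\ip{f_S}{f_k-f_l}|\lesssim\eta$ whenever $k,l$ share a cell. The same bound holds with any seed in place of $f_S$. For large $C_1$, the partition $\Pi$ is therefore $\gamma$-equitable and respects the seeds at level $\gamma$.

\subsubsection{Step 3}

\begin{lemma}\label{lem:decode}
With probability at least $1-\delta/2$ over $b$, the outputs of Step 3 can be indexed by $\Pi$ so that $\|\hat f_S-f_S\|\lesssim\eta$.
\end{lemma}

\begin{proof}
The vectors $\mathtt P_\Pi\bar\psi_i$ are within $\lesssim\eta$ of the $\bar\psi_i$, and their Gram matrix is within $\lesssim\eta$ of the identity. Applying its inverse square root gives an orthonormal basis $u^1,\ldots,u^d$ of the range of $\mathtt P_\Pi$ with $\|u^i-\bar\psi_i\|_w\lesssim\eta$. Let $u^i_S$ be the value of $u^i$ on the cell $S$. The vectors $o_S=(\sqrt{w_S}\,u^i_S)_{i\le d}$ form an orthonormal basis of $\R^d$, and $\sum_i(o_S)_iu^i=\one_S/\sqrt{w_S}$.

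With the $u^i$ in place of the $\bar\psi_i$ and with exact moments, the matrix in Step 3 would be
\[
\mathtt B=\sum_{S\in\Pi}w_S^{-1/2}\ip b{o_S}\,o_So_S^{\mathsf T}.
\]
Its eigenvalues are independent normal variables with variances at least one. With probability at least $1-\delta/2$, they are pairwise at least $\delta/(4K^2)$ apart and $\|b\|^2\le4K/\delta$. On this event $\|\hat{\mathtt B}-\mathtt B\|\lesssim\eta$. The eigenvectors of $\hat{\mathtt B}$ are then within $\lesssim\eta$ of the vectors $\pm o_S$.

The corresponding scores have profiles within $\lesssim\eta$ of $\pm\one_S/\sqrt{w_S}$. By Lemma~\ref{lem:fit}, their fits have $a$ and $h$ within $\lesssim\eta$ of $\pm\sqrt{w_S}$ and $\pm\sqrt{w_S}f_S$, with the same sign. Since $w_S\ge\alpha$, we get $\|h/a-f_S\|\lesssim\eta$. Clipping does not increase this error.
\end{proof}

\subsubsection{Summary}

A round makes at most $d+d(d+1)/2+(d+1)\le4K^2$ calls, and Step 3 makes at most $K$. As long as all earlier estimates are accurate, the scores in use have size $\lesssim1/\eta$. Each new group of learners is independent of the past. Hence $m(\Lambda^{-C},\Lambda^{-C})$ learners per call, and $\Lambda^C\log(2+|\G|)$ per batch of moments, make the probability of any inaccurate estimate at most $\delta/4$. Here $C$ is chosen after $C_1$. With Lemma~\ref{lem:decode}, this proves (i) and (ii).

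For (iii), condition on the labels and the outputs. The remaining observations are still independent. For a learner in cluster $k$ and $l\ne k$, put $s=\|\hat f_k-\hat f_l\|\ge3\Delta/4$. Its comparison variable is
\[
\{\hat f_k(X)-\hat f_l(X)\}\{2Y-\hat f_k(X)-\hat f_l(X)\}.
\]
This has variance at most $16s^2$ and mean at least $(s-\varepsilon)^2-\varepsilon^2\ge2s^2/3$. Its median of means is positive except with probability $\delta/(4KL)$, by the condition on $n$ and $K\le L$. A union bound completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:break}}

(a) For every partition, $f_{[K]}$ is a convex combination of the cell averages. Thus
\[
\gamma_*\ge\min_{k\ne l}|\ip{f_{[K]}}{f_k-f_l}| .
\]
Fix $k\ne l$ and condition on the other coordinates of $w'$. Then $s=w'_k+w'_l$ is fixed, and $w'_k$ is uniform on $[0,s]$. The inner product is an affine function of $w'_k$ with slope $\rho\|f_k-f_l\|^2$. It lies in $[-t,t]$ with conditional probability at most $2t/(\rho\Delta^2s)$. For $K\ge3$, the variable $s$ has the Beta$(2,K-2)$ law, and for $K=2$ it equals one. In both cases $\E(1/s)=K-1$. Summing over pairs proves the claim.

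(b) For each pair $k\ne l$, one of the models $g\in\{\hat g_k,\hat g_l\}$ has $\E|\ip g{f_k-f_l}|\ge2\gamma$. The variable $|\ip g{f_k-f_l}|$ is at most $2$, so it exceeds $\gamma$ with probability at least $\gamma/2$. Each seed therefore separates the pair with probability at least $\alpha\gamma/2$. Some pair remains unseparated with probability at most $K^2\exp(-\alpha\gamma|\G|/2)\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Put $m_0=m(\gamma/8,2^{-K}\delta/3)$ and $\nu=\gamma/(16K)$. Start with all learners in one group. Whenever a group is created, run the base method on the first observations of its first $m_0$ members, and clip the result to $[-1,1]$. For each such model $h$, every learner estimates $\E\{Yh(X)\}$ in its own cluster by a median of means of its other observations. Suppose that, for the model of some current group, the sorted estimates within some group have a consecutive gap larger than $2\nu$. Then split the latter group at that gap. Stop when no split is possible.

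For the analysis, extend the sequence of learners indefinitely. For each nonempty $S\subseteq[K]$, let $h_S$ be the clipped fit to the first observations of the first $m_0$ learners with labels in $S$. These observations are independent and identically distributed, with regression function $f_S$. Given the labels, they are independent of the observations used for evaluation. By the Chernoff bound and union bounds over $S$ and the learners, the following hold together with probability at least $1-\delta$:
\begin{itemize}
\item each cluster has at least $m_0$ of the $L$ learners;
\item $\|h_S-f_S\|\le\gamma/8$ for all $S$;
\item every learner $i\le L$ estimates every $\ip{h_S}{f_{c_i}}$ within $\nu$.
\end{itemize}

On this event, estimates from one cluster differ by at most $2\nu$. By induction, every group is the union of the clusters in some set $S$, and its model is $h_S$. At most $2K-1$ groups are created.

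At termination, fix a group and a current model $h_S$. Consecutive values among the $\ip{h_S}{f_k}$, for clusters $k$ in that group, differ by at most $4\nu$, since a larger gap would permit a split. Thus any two clusters $k,l$ in the group satisfy
\[
|\ip{f_S}{f_k-f_l}|\le4K\nu+2\cdot\gamma/8=\gamma/2<\gamma_* .
\]
The final partition is therefore discrete. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We split each function into a visible part and a hidden part. Equitability makes the posterior mean of the hidden part small. We then show that, for any loss chosen from the data, the oracle is unlikely to gain by using the hidden part.

\subsubsection{Construction}

Let $\Pi$ be the given partition and $\theta_S=w_S^{-1}\sum_{c\in S}w_c\theta_c$. Let $\mathcal V\subseteq\R^K$ be spanned by the eigenvectors of $\sum_{S\in\Pi}w_S\theta_S\theta_S^{\mathsf T}$ with eigenvalues greater than $\gamma$. Write $\mathtt P$ and $\mathtt P^\perp$ for the Euclidean projections onto $\mathcal V$ and its orthogonal complement.

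Let $c,c'$ lie in a cell $S$, and let $z$ be $\theta_c-\theta_{c'}$ or $\theta_c-\theta_S$. Equitability gives $\sum_{S'\in\Pi}w_{S'}\ip{\theta_{S'}}z^2\le\gamma^2$. Also, the discarded eigenvalues sum to at most $K\gamma$. Hence, including when $\gamma=0$,
\begin{equation}\label{eq:split}
\|\mathtt Pz\|\le\sqrt\gamma,\qquad\sum_{S\in\Pi}w_S\|\mathtt P^\perp\theta_S\|\le\sqrt{K\gamma}.
\end{equation}

Choose an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$. For each $x\in[D]$, independently draw $\omega(x)$ with independent uniform coordinates $\pm K^{-1/2}$ in this basis. Define
\[
p_c(x)=\ip{\mathtt P\theta_c}{\omega(x)},\qquad q_c(x)=\ip{\mathtt P^\perp\theta_c}{\omega(x)},\qquad f_c=p_c+q_c .
\]
All three functions are bounded by one, because $\|\omega(x)\|=1$. In cluster $c$, let $\Pb(Y=y\mid X=x)=\{1+yf_c(x)\}/2$. Put
\begin{align*}
\B&=\Bigl\{g\in[-1,1]^D:\ \sum_xg(x)^2\le M\Bigr\},\\
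\F_0&=\operatorname{conv}\{\pm p_1,\ldots,\pm p_K\}+\B,\qquad
\F=\operatorname{conv}(\F_0\cup\{\pm f_1,\ldots,\pm f_K\}).
\end{align*}
Given a convex loss, the oracle first selects a minimizer $g_0$ over $\F_0$, by a rule that depends only on the loss and $\F_0$. It returns $g_0$ if this also minimizes the loss over $\F$. Otherwise it returns any minimizer over $\F$.

The law of large numbers gives $\ip{f_c}{f_{c'}}\to\ip{\theta_c}{\theta_{c'}}/K$. Now take $N$ pairs as in Assumption~\ref{as:method}. Let $W_j$ be independent random signs, possibly multiplied by $Y_j$. By the Cauchy--Schwarz inequality,
\[
\E\sup_{g\in\B}\Bigl|\sum_jW_jg(X_j)\Bigr|\le\sqrt{MN}.
\]
The same expectation over any $K$ functions bounded by one is at most $\sqrt{KN}$. Over $\F$ it is therefore at most $(\sqrt M+2\sqrt K)\sqrt N$. Functions in $\F$ are bounded by $2$. Symmetrization and contraction, applied to $g(X)^2-2Yg(X)$, show that least squares has expected squared error at most $C\sqrt{(M+K)/N}$. Markov's inequality proves (i).

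\subsubsection{The posterior of the hidden part}

The $nL$ observed covariates are distinct with probability $1-o(1)$, and we condition on this event. Let $\mathcal I$ be the information consisting of all the data, all the vectors $\mathtt P\omega(x)$, and the internal randomness of the procedure. For vectors indexed by $[D]$, write $u\cdot v$ and $|u|_2$ for the Euclidean inner product and norm.

\begin{lemma}\label{lem:mean}
The vectors $\mu_j=\E(q_j\mid\mathcal I)$ satisfy $\sum_{j\le K}\E|\mu_j|_2^2\le n^2L\sqrt{K\gamma}$.
\end{lemma}

\begin{proof}
At unobserved points, $\mu_j=0$. Consider a learner with covariates $x_1,\ldots,x_n$, and condition on these and on $\mathtt P\omega$. The hidden values at these points affect only this learner's responses. Given $\omega$, those responses have probability mass function
\[
\pi(y)=2^{-n}\sum_cw_c\prod_{i\le n}\{1+y_ip_c(x_i)+y_iq_c(x_i)\}.
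\]
Let $Q_c$ be the product law of $(y_2,\ldots,y_n)$ with means $p_c(x_2),\ldots,p_c(x_n)$. Hidden values at different points are independent and centered, and $\E\{q_j(x)q_c(x)\}=\ip{\theta_j}{\mathtt P^\perp\theta_c}/K$. By Bayes' rule,
\[
\E|\mu_j(x_1)|=\sum_y\bigl|\E\{q_j(x_1)\pi(y)\}\bigr|
=\frac1K\Bigl\|\sum_cw_c\ip{\theta_j}{\mathtt P^\perp\theta_c}\,Q_c\Bigr\|_{\ell_1}.
\]
For $c\in S$, replace $Q_c$ by the product law with means $\ip{\mathtt P\theta_S}{\omega(x_i)}$. By the first bound in \eqref{eq:split}, this changes $Q_c$ by at most $(n-1)\sqrt\gamma$ in $\ell_1$. Summing within each cell and using the second bound gives
\[
\E|\mu_j(x_1)|\le K^{-1}\{(n-1)\sqrt\gamma+\sqrt{K\gamma}\}\le n\sqrt{\gamma/K}.
\]
The same holds at every observed point. Since $\mu_j(x)^2\le|\mu_j(x)|$, summing over the $nL$ points and over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tail}
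Let $v\in\R^D$ be determined by $\mathcal I$. On the event $|\mu_j|_2^2\le M/4$,
\[
\Pb\Bigl(v\cdot q_j>\max_{g\in\B}v\cdot g\ \Big|\ \mathcal I\Bigr)\le\exp\Bigl(-\frac M{8n}\Bigr).
\]
\end{lemma}

\begin{proof}
All probabilities below are conditional on $\mathcal I$. The prior and the likelihood factor over learners. So $q_j$ consists of independent blocks: one of size $n$ for each learner, and one of size one for each unobserved point. Its coordinates lie in $[-1,1]$. Hoeffding's lemma in each block gives
\[
\E\exp\{z\cdot(q_j-\mu_j)\}\le\exp(n|z|_2^2/2)\qquad(z\in\R^D).
\]
Suppose the event in the statement has probability $s>0$, and let $q^*$ be the mean of $q_j$ conditional on it. By Jensen's inequality,
\[
s\exp\{z\cdot(q^*-\mu_j)\}\le\exp(n|z|_2^2/2).
\]
Taking $z=(q^*-\mu_j)/n$ gives $s\le\exp\{-|q^*-\mu_j|_2^2/(2n)\}$. Now $q^*\in[-1,1]^D$, while $v\cdot q^*>\max_{g\in\B}v\cdot g$. Thus $q^*\notin\B$, which forces $|q^*|_2>\sqrt M$. Hence $|q^*-\mu_j|_2>\sqrt M/2$.
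\end{proof}

\subsubsection{Summary}

Define a \emph{reference run} of the procedure, on the same data and randomness, in which every call is answered by $g_0$. This whole run is determined by $\mathcal I$.

Consider one of its calls. By optimality of $g_0$, the loss has a subgradient $-v$ at $g_0$, determined by $\mathcal I$, such that
\[
v\cdot g_0=\max_{g\in\F_0}v\cdot g=\max_j|v\cdot p_j|+\max_{g\in\B}v\cdot g .
\]
If $|v\cdot q_j|\le\max_{g\in\B}v\cdot g$ for all $j$, then $|v\cdot f_j|\le v\cdot g_0$ for all $j$. In that case $v\cdot g\le v\cdot g_0$ throughout $\F$. By the subgradient inequality, $g_0$ minimizes the loss over $\F$, so the true oracle returns it.

Apply Markov's inequality to Lemma~\ref{lem:mean}, and apply Lemma~\ref{lem:tail} to $\pm v$ for all $j$ and all $T$ calls. It follows that the true and reference runs coincide except with probability $\beta+o(1)$.

For (ii), we may clip the outputs to $[-1,1]$. In the reference run they are determined by $\mathcal I$. Given $\mathcal I$, the values of $q_k-q_l$ at unobserved points are independent, bounded and centered. By \eqref{eq:split}, their variance is at least
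\[
\tau=(\|\theta_k-\theta_l\|^2-\gamma)/K .
\]
Chebyshev's inequality shows that, with probability $1-o(1)$, all outputs $g,g'$, possibly equal, satisfy $\|(g-g')-(f_k-f_l)\|^2\ge\tau-o(1)$. By the triangle inequality, one of $f_k,f_l$ has squared distance at least $\tau/4-o(1)$ from every output. This proves (ii).

For (iii), condition on the covariates and $\mathtt P\omega$, and integrate out the hidden values. Changing $c_2$ from $k$ to $l$ changes only the law of learner 2's responses. These are independent signs, whose means change by at most $\sqrt\gamma$. The two conditional laws of $\mathcal I$, and hence of the reference run, are thus within $n\sqrt\gamma$ in total variation. Each conditioning on $(c_1,c_2)$ has probability at least $\alpha^2$. Under either one, the true and reference runs differ with probability at most $\beta/\alpha^2+o(1)$. This proves (iii). \qed

\end{document}
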